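# Saturated PID passivity-based control of power converters: Exact limits on the derivative action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zonetti, Bergna-Diaz, Ortega and Monshizadeh state that their PID passivity-based controller stays globally stabilizing, for all gains, when its output passes through a bounded monotone map. We show that derivative action invalidates this statement, and we determine which tunings stabilize *every* converter. We consider averaged, strictly dissipative, single-input converters with an exact reference and a smooth saturation, and give three exact answers. First, for linear converters, with an ideal derivative and no leakage, the condition is $K_P^2\ge4K_IK_D$. Second, for bilinear converters, with $K_D>0$, no leakage and a derivative filter of time constant $\tau>0$, the condition is $T_0\le\tau\le K_P/K_I-2T_0$, where $T_0=\sqrt{K_D/K_I}$. This excludes phase lead at every frequency. Third, for bilinear converters with an ideal derivative and any leakage, the condition is $K_D=0$. For every $K_D>0$, some buck converter with an input filter has an attracting limit cycle.

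**Abbreviations:** PBC, passivity-based control; GAS, globally asymptotically stable.

## 1 Introduction

### 1.1 Motivation

The appeal of the PID-PBC is that its stability certificate needs no information on the filters and passive loads attached to the converter. A duty ratio is bounded, however, so a large-signal certificate is useful only if it survives saturation.

The fourth contribution of [1] asserts that it does. Its Section 6 claims that, with an exact reference, the saturated leaky PID-PBC is globally exponentially stable for all positive gains. The proof replaces the increment $w(s+h)-w(s)$ of the saturation map by $w'(s)h$, which is valid only for affine maps. We ask how much of the claim can be recovered by any proof.

### 1.2 Existing literature

Passivity of the incremental converter model and the PI-PBC built on it are developed in [2,3]. The unsaturated PID result was recently extended to discrete time in [4]. It is known that saturation can destroy passivity [5], and bounded controllers for passive systems are designed in, for example, [6,7]. Exact PID gain regions have been found for a different class, namely uncertain second-order plants [8].

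The closest methods come from absolute stability theory. Our Lyapunov functions were derived from multipliers of Zames–Falb and Popov type [9]. The kernel condition in Section 5 is closely related to the complete positivity of Clément and Nohel [10]. Storage functions involving $\dot x$ appear in [11].

The absence of a multiplier does not by itself give an oscillation. In discrete time, the Zames–Falb test is exact for a lifted multichannel loop [12] but conservative for a scalar one [13]. We therefore construct the oscillating circuits directly. Two ideas are borrowed: lightly damped resonators from Fitts [14], and prescribing the periodic signal first from Seiler and Carrasco [15]. The latter build a nonlinearity for a given plant, whereas we build a passive circuit for a given nonlinearity. To our knowledge, the three characterizations below are new.

### 1.3 Contributions

Call a tuning *universal* for a class of single-input converters if it makes every admissible operating point of every member GAS. For each saturation map satisfying Assumption 1, we prove the following.

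- **C1)** With an ideal derivative and no leakage, a tuning is universal for linear converters if and only if $K_P^2\ge4K_IK_D$.
- **C2)** With a filtered derivative, $K_D>0$ and no leakage, a tuning is universal for bilinear converters if and only if $T_0\le\tau\le K_P/K_I-2T_0$. The derivative term can then raise the high-frequency gain by at most one third.
- **C3)** With an ideal derivative and any leakage, which is the setting of [1], a tuning is universal for bilinear converters if and only if $K_D=0$. Otherwise some fourth-order converter has an attracting cycle.

Section 2 fixes the model, and Section 3 shows how to turn a waveform into an oscillating circuit. Sections 4, 5 and 6 prove C1, C2 and C3.

**Notation.** We write $j=\sqrt{-1}$ and $\tilde x=x-x_\star$. A signal $y$ of period $T=2\pi/\omega$ has Fourier coefficients $\hat y_k=T^{-1}\int_0^Ty\,e^{-jk\omega t}dt$ and mean $\langle y\rangle=\hat y_0$. The spaces $L^2$ and $H^1$ consist of real periodic functions.

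## 2 Modelling & preliminary analysis

### 2.1 Converter and controller

Consider the averaged model
$$\dot x=(\mathcal J_0+u\mathcal J_1-\mathcal R)Qx+Bu+E,\qquad x\in\mathbb R^n,\ u\in\mathbb R,\tag{1}$$
with $\mathcal J_0,\mathcal J_1$ skew-symmetric and $Q,\mathcal R$ symmetric positive definite. We call the converter *bilinear* if $B=0$, as in [1]. We call it *linear* if $\mathcal J_1=0$, so that only sources are switched.

A constant input $u_\star$ determines a unique equilibrium $x_\star$. Put $g_\star=\mathcal J_1Qx_\star+B$, $y=g_\star^\top Q\tilde x$ and $\mathcal H=\frac12\tilde x^\top Q\tilde x$. Then
$$\dot{\tilde x}=(\mathcal J_0+u\mathcal J_1-\mathcal R)Q\tilde x+g_\star\tilde u,\qquad \dot{\mathcal H}=-\tilde x^\top Q\mathcal RQ\tilde x+y\tilde u.\tag{2}$$

**Assumption 1.** The map $w:\mathbb R\to\mathbb R$ is $C^1$ and nondecreasing, with finite limits $u_m<u_M$. Moreover, $w'(s)>0$ whenever $u_m<w(s)<u_M$, and $sw'(s)\to0$ as $|s|\to\infty$.

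This covers the hyperbolic tangent used in [1]. We fix such a $w$ and set $\Delta=u_M-u_m$. An operating point is *admissible* if $u_m<u_\star<u_M$ and $g_\star\ne0$. Define $v_\star$ by $w(v_\star)=u_\star$, and let
$$\varphi(s)=w(v_\star+s)-u_\star,\qquad\Phi(s)=\int_0^s\varphi .$$
The function $\Phi$ is convex, positive definite and radially unbounded. The controller is
$$\begin{aligned}\dot z&=-K_I\,[\,y+K_L\varphi(z)\,],&\qquad \tau\dot y_f&=y-y_f,\\ v&=z-K_Py-K_D\dot y_f,& u&=w(v_\star+v),\end{aligned}\tag{3}$$
where throughout $K_P,K_I>0$ and $K_D,K_L,\tau\ge0$. For $\tau=0$ we have $y_f=y$. If also $v_\star=u_\star$, this is the controller of [1, Section 6], with $z=K_I(x_c-x_{c\star})$.

A tuning is *universal* for a class if the origin of (2)–(3) is GAS for all converters in the class and all admissible operating points. The case without derivative action follows from a standard argument.

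**Proposition 2 (PI control).** *Every tuning with $K_D=0$ is universal for all converters (1).*

**Proof.** The function $W=\mathcal H+\Phi(z)/K_I$ is positive definite and radially unbounded, and
$$\dot W=-\tilde x^\top Q\mathcal RQ\tilde x+y[\varphi(z-K_Py)-\varphi(z)]-K_L\varphi(z)^2\le-\tilde x^\top Q\mathcal RQ\tilde x .$$
If $\tilde x\equiv0$, then $\tilde u\equiv0$ and hence $z\equiv0$. LaSalle's principle completes the proof. ∎

**Remark 3 (Exponential stability).** No tuning gives global *exponential* stability. Since $|\tilde u|\le\Delta$, solutions of (2) with $\tilde x(0)=0$ obey a bound independent of $z(0)$. The same is then true of $\dot z$, so the time needed to halve $z(0)$ is unbounded.

### 2.2 Half-bridge circuits

Our examples consist of one half-bridge between an inductive one-port with current $I$ and a capacitive one-port with voltage $V$. The first is a parallel connection of *branches*, whose currents $I_b$ sum to $I$. The second is a series connection of *tanks*, whose voltages $V_t$ sum to $V$. Each element has its own parameters and constant sources:
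$$\begin{aligned}\text{branch:}&\quad L\dot I_b=-RI_b-V_b+uV+E_1,&& C\dot V_b=I_b-GV_b+E_2,\\ \text{tank:}&\quad C\dot V_t=-GV_t+I_t-uI+E_3,&& L\dot I_t=-V_t-RI_t+E_4.\end{aligned}$$
This is a bilinear converter with diagonal $Q$ and $\mathcal R$. The sources can be chosen to make any state an equilibrium for any $u_\star$.

Let $P=V_\star I_\star\neq0$. The passive output is $y=y_1+y_2$, where $y_1=V_\star\tilde I$ and $y_2=-I_\star\tilde V$. Put
$$r_1=\frac V{V_\star}=1-\frac{y_2}P,\qquad r_2=\frac I{I_\star}=1+\frac{y_1}P .\tag{4}$$
In each element take $R/L=G/C=:\alpha$ and set $\Omega=(LC)^{-1/2}$. Define

- for a branch ($i=1$): $\xi=V_\star(\tilde I_b+j\sqrt{C/L}\,\tilde V_b)$ and $\beta=V_\star^2/L$;
- for a tank ($i=2$): $\xi=I_\star(-\tilde V_t+j\sqrt{L/C}\,\tilde I_t)$ and $\beta=I_\star^2/C$.

Each element on side $i$ then becomes a resonator
$$\dot\xi=(j\Omega-\alpha)\xi+\beta\,(ur_i-u_\star),\tag{5}$$
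and $y_i$ is the sum of $\operatorname{Re}\xi$ over that side. Every positive triple $(\alpha,\beta,\Omega)$ is realizable. Replacing the tanks by an ideal voltage source gives a linear converter, with $y_2=0$ and $r_1=1$.

## 3 Synthesis of oscillating circuits

For $K_L=0$, the linear part of (3) is $v=-K(s)y$, where
$$K(s)=K_P+\frac{K_I}s+\frac{K_Ds}{1+\tau s}.$$
On periodic signals we let $K$ act on the nonconstant harmonics and discard the mean. The next result uses the saturation to produce a narrow pulse at the maximum of $v$, and sustains each harmonic with one resonator.

**Proposition 4 (Realization of a waveform).** *Let $K_L=0$. Let $y^\circ$ be a real trigonometric polynomial of degree $N\geq 1$ with zero mean and $\operatorname{Re}\hat y^\circ_k\ne0$ for $1\le k\le N$. Suppose that $v^\circ=-Ky^\circ$ attains its maximum only at $t=0$ modulo the period. Then the closed loop has a nonconstant periodic solution, at an admissible operating point,*

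*(a) for some linear converter, if $\operatorname{Re}\hat y_k^\circ>0$ for $1\le k\le N$;*

*(b) for some bilinear converter, if $y^\circ(0)>0$ and $\tau>0$.*

**Proof.** *Step 1: distributing the harmonics.* Set $i(k)=1$ if $\operatorname{Re}\hat y_k^\circ>0$, and $i(k)=2$ otherwise. Let $y_i^\circ$ collect the harmonics with $i(k)=i$. In case (a), side 2 is absent throughout and $r_1=1$. In case (b) we have $0\le-y_2^\circ(0)<y_1^\circ(0)$, and we choose $P<0$ with
$$-y_2^\circ(0)<-P<y_1^\circ(0).$$
The functions $r_i^\circ$ given by (4) then satisfy $r_1^\circ(0)>0>r_2^\circ(0)$. In both cases,
$$\operatorname{Re}\big(\hat y_k^\circ/r^\circ_{i(k)}(0)\big)>0,\qquad1\le k\le N.\tag{6}$$

*Step 2: the pulse.* For $c<v^\circ(0)$ let $S=\{t:v^\circ(t)>c\}$ within one period. Let $u^\circ=w(\Lambda(v^\circ-c))$, and let $F_k$ be the $k$th Fourier coefficient of $u^\circ r^\circ_{i(k)}$. As $\Lambda\to\infty$, $u^\circ\to u_m+\Delta\mathbf 1_S$ almost everywhere. Since $r^\circ_{i(k)}$ has no $k$th harmonic,
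$$F_k\to\frac\Delta T\int_Sr^\circ_{i(k)}e^{-jk\omega t}dt,\qquad\langle u^\circ r_1^\circ\rangle\to u_m+\frac\Delta T\int_Sr_1^\circ\,dt .$$
The set $S$ shrinks to $\{0\}$ as $c\uparrow v^\circ(0)$. By (6), we can therefore fix $c$ and then $\Lambda$ so that
$$\gamma_k^\circ:=\Lambda\hat y_k^\circ/F_k\ \text{ has positive real part},\qquad u_m<\langle u^\circ r_1^\circ\rangle<u_M .$$
Multiplying $y^\circ$, $c$ and $P$ by $\Lambda$ leaves $r_i^\circ$ unchanged, so we may now take $\Lambda=1$.

*Step 3: the circuit.* Let $\gamma=(\gamma_k)$ range over a closed polydisc centred at $\gamma^\circ$ on which all $\operatorname{Re}\gamma_k>0$. Write $\gamma_k=a_k/(1-jb_k)$ with $a_k>0$ and $b_k$ real. On side $i(k)$ place the resonator
$$(\alpha,\beta,\Omega)=(\varepsilon,\ 2\varepsilon a_k,\ k\omega+\varepsilon b_k).$$
Add a branch $(1,\varepsilon,1)$ and, in case (b), a tank $(1,\varepsilon^2,1)$.

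The transfer function of (5) to $\operatorname{Re}\xi$ is $\frac\beta2[(s+\alpha-j\Omega)^{-1}+(s+\alpha+j\Omega)^{-1}]$. Hence, uniformly in $\gamma$, the total transfer function $\mathcal G_i$ of side $i$ satisfies
$$\mathcal G_i(jk\omega)=\begin{cases}\gamma_k+O(\varepsilon)&\text{if }1\le k\le N\text{ and }i(k)=i,\\ O(\varepsilon/(1+k))&\text{for all other }k\ge0.\end{cases}\tag{7}$$
Moreover, $\mathcal G_1(0)\ge\varepsilon/2$ and $0\le\mathcal G_2(0)=O(\varepsilon^2)$.

*Step 4: an exact solution.* Let $\Pi_i$ delete the harmonics $\pm k$ with $i(k)=i$. For $d_1,d_2$ in the unit ball of $H^1$, put $y_i=y_i^\circ+d_i$, define $r_i$ by (4), and set
$$u=w\big(-K(y_1+y_2)-c\big),\qquad u_\star=\frac{\sum_i\mathcal G_i(0)\langle ur_i\rangle}{\sum_i\mathcal G_i(0)} .$$
The map $d\mapsto ur_i-u_\star$ is bounded and Lipschitz into $L^2$, uniformly in $\varepsilon$ and $\gamma$. Indeed, $K:H^1\to L^2$ is bounded, $w$ is bounded and Lipschitz, and $H^1$ embeds in $L^\infty$. By (7), $\Pi_i\mathcal G_i:L^2\to H^1$ has norm $O(\varepsilon)$. For small $\varepsilon$, the contraction principle thus solves
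$$d_i=\Pi_i\mathcal G_i(ur_i-u_\star),$$
with $d=O(\varepsilon)$ depending continuously on $\gamma$.

The deleted harmonics require
$$\mathcal G_{i(k)}(jk\omega)=\hat y_k^\circ\big/\widehat{(ur_{i(k)})}_k,\qquad 1\le k\le N.$$
The left side is $\gamma_k+O(\varepsilon)$ and the right side is $\gamma^\circ_k+O(\varepsilon)$. Both are continuous in $\gamma$, so Brouwer's theorem gives a solution in the polydisc.

Now $y_i=\mathcal G_i(ur_i-u_\star)$ holds on all harmonics, and the choice of $u_\star$ gives $\langle y\rangle=0$. Also $u_\star=\langle u^\circ r_1^\circ\rangle+O(\varepsilon)$ lies in $(u_m,u_M)$. Take the periodic responses of the resonators and the filter, and let $z$ be the primitive of $-K_Iy$ with mean $-c-v_\star$. These signals solve (3) and (5), and $y$ is not constant. ∎

## 4 Linear converters: an exact gain threshold

For a linear converter with $\tau=0$, the signal $v$ solves
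$$v+K_DB^\top QB\,\varphi(v)=\text{a linear function of }(\tilde x,z).$$
It is therefore a uniquely defined $C^1$ function of the state.

**Proposition 5 (Universal tunings for linear converters).** *Let $K_L=\tau=0$. A tuning is universal for linear converters if and only if*
$$K_P^2\ge4K_IK_D.$$
*Otherwise some linear converter has a nonconstant periodic solution.*

**Proof.** *Sufficiency.* Use $Q^{1/2}\tilde x$ as the state and call it $x$. After renaming the matrices, $\dot x=(\mathcal J_0-\mathcal R)x+B\tilde u$ and $y=B^\top x$. The hypothesis lets us write
$$K_P=K_I(T_1+T_2),\qquad K_D=K_IT_1T_2,\qquad T_1>0,\ T_2\ge0 .$$
Set $\zeta=z-K_IT_2y$ and $p=x+T_2\dot x$. Then
$$T_1\dot\zeta=v-\zeta,\qquad K_IB^\top p=-\dot\zeta,\qquad\dot p=(\mathcal J_0-\mathcal R)p+B(\tilde u+T_2\dot u).$$
Consider
$$W=\frac{K_I}2|p|^2+K_IT_2\,x^\top\mathcal Rx+\Phi(\zeta)+\frac{T_2}{T_1}\big[\Phi(\zeta)-\Phi(v)-\varphi(v)(\zeta-v)\big].$$
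The bracket is nonnegative by convexity. Hence $W$ is positive definite and radially unbounded in $(x,\zeta)$. This includes the case $T_2=0$, where $p=x$.

The derivative of the first two terms is
$$-K_I\big(x^\top\mathcal Rx+T_2^2\dot x^\top\mathcal R\dot x\big)-\dot\zeta\,(\varphi(v)+T_2\dot u).$$
The derivative of the bracket is $(\varphi(\zeta)-\varphi(v))\dot\zeta+T_1\dot u\dot\zeta$. The terms in $\dot u$ cancel, leaving
$$\dot W=-K_I\big(x^\top\mathcal Rx+T_2^2\dot x^\top\mathcal R\dot x\big)-\frac{T_1+T_2}{T_1^2}\,(\varphi(v)-\varphi(\zeta))(v-\zeta)\le-K_Ix^\top\mathcal Rx.$$
LaSalle's principle applies as in Proposition 2.

*Necessity.* Suppose $\kappa:=K_P/\sqrt{K_IK_D}\in(0,2)$, and measure time in units of $\sqrt{K_D/K_I}$. Then $y$ is a positive multiple of $-z'$, and
$$v=\mathcal Lz:=z''+\kappa z'+z .$$
We construct a waveform for Proposition 4(a) in three steps.

First, put $\nu=\sqrt{1-\kappa^2/4}$ and solve $Z''-\kappa Z'+Z=0$ on $[0,\pi/\nu]$, with $Z(0)=1$ and $Z'(0)=0$. The derivative $Z'=-\nu^{-1}e^{\kappa t/2}\sin\nu t$ is nonpositive and vanishes at both ends. The even $2\pi/\nu$-periodic extension of $Z$ is therefore $C^2$. It satisfies $Z''(0)=-1$ and
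$$\mathcal LZ=2\kappa Z'\le0\ \text{ on }[0,\pi/\nu],\qquad\mathcal LZ=0\ \text{ on }[-\pi/\nu,0].$$
Choose a smooth even periodic $Z_1$ so close to $Z$ in $C^2$ that $|\mathcal LZ_1-\mathcal LZ|<\frac14$ and $b:=-Z_1''(0)>\frac34$.

Second, we create a strict maximum at $0$. Let $\psi$ be smooth, even and supported in $[-1,1]$, with $\psi''(0)=1$, $\psi''<1$ elsewhere and $\psi''''(0)<0$. A suitable negative multiple of $\rho*\rho$, for an even bump function $\rho$, has these properties. On the period centred at $0$, define
$$Z_2(t)=Z_1(t)+b\delta^2\psi(t/\delta).$$
This function is even and $Z_2''(0)=0$, so $(\mathcal LZ_2)'(0)=0$. As $\delta\to0$,
$$(\mathcal LZ_2)(\delta s)\to(\mathcal LZ_1)(0)+b\psi''(s)\quad\text{in }C^2[-1,1].$$
For small $\delta$, the point $0$ is therefore the unique maximizer of $\mathcal LZ_2$ on $[-\delta,\delta]$. The maximum is nondegenerate and exceeds $\frac12$. Outside this interval $\mathcal LZ_2<\frac14$, so the maximum is global.

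Third, let $Z_{2,N}$ be the $N$th Fourier partial sum of $Z_2$, and put
$$z^\circ=Z_{2,N}+\mu\cos\nu t-\epsilon\sum_{k=1}^N\sin k\nu t,\qquad \epsilon>0 .$$
Choose $\mu$ so that $(\mathcal Lz^\circ)'(0)=0$. This is possible because $(\mathcal L\cos\nu t)'(0)=-\kappa\nu^2\ne0$. Taking $N$ large and then $\epsilon$ small makes $\mu$ small and $z^\circ$ arbitrarily close to $Z_2$ in $C^4$. Thus $\mathcal Lz^\circ$ is still maximal only at $0$.

The even part of $-(z^\circ)'$ is $\epsilon\sum_k k\nu\cos k\nu t$. Hence $\operatorname{Re}\hat y_k^\circ>0$ for $1\le k\le N$, and Proposition 4(a) applies. ∎

**Remark 6 (The Ziegler–Nichols ratio).** With $T_i=K_P/K_I$ and $T_d=K_D/K_P$, the condition reads $T_i\ge4T_d$. The classical choice $T_i=4T_d$ [16] lies exactly on the boundary.

## 5 Bilinear converters: an exact window for the derivative filter

The previous proof uses the fact that $\dot x$ obeys the same passive equations as $x$. This fails when $\mathcal J_1\neq0$, and the admissible derivative action becomes much smaller.

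**Proposition 7 (Universal tunings with a filtered derivative).** *Let $K_L=0$, $K_D>0$ and $\tau>0$, and put $T_0=\sqrt{K_D/K_I}$. A tuning is universal for bilinear converters if and only if*
$$T_0\le\tau\le\frac{K_P}{K_I}-2T_0.\tag{8}$$
*If (8) holds, it is universal for all converters (1). Otherwise some bilinear converter has a nonconstant periodic solution.*

**Proof.** Write
$$M(s):=\frac{K_I}{K(s)}=\frac{s(1+\tau s)}{(1+T_1s)(1+T_2s)},$$
where $T_1,T_2$ have positive real parts, and $T_1\ge T_2$ if they are real. Comparing coefficients gives
$$(T_1-\tau)+(T_2-\tau)=\frac{K_P}{K_I}-\tau,\qquad(T_1-\tau)(T_2-\tau)=T_0^2.\tag{9}$$
In particular, there is no pole-zero cancellation. A direct expansion shows that
$$M(s)=p+q-\frac p{1+T_1s}-\frac q{(1+T_1s)(1+T_2s)},\qquad p=\frac{\tau^2-T_0^2}{T_1T_2^2},\quad q=\frac{T_2-\tau}{T_2^2}.\tag{10}$$
By (9), the upper bound in (8) says that $T_1,T_2$ are real and exceed $\tau$. Given this, the lower bound says that $p\ge0$.

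*Sufficiency.* Solved for $y$, the controller is a minimal realization of $-K_Iy=M(s)v$. By (10), it has linear coordinates $(\zeta_1,\zeta_2)$ in which
$$T_1\dot\zeta_1=v-\zeta_1,\qquad T_2\dot\zeta_2=\zeta_1-\zeta_2,\qquad K_Iy=p(\zeta_1-v)+q(\zeta_2-v).$$
Since $p\ge0$ and $q>0$, the function
$$W=K_I\mathcal H+(p+q)T_1\Phi(\zeta_1)+qT_2\Phi(\zeta_2)$$
is positive definite and radially unbounded. Applying $\varphi(a)(b-a)\le\Phi(b)-\Phi(a)$ four times gives
$$\begin{aligned}\dot W+K_I\tilde x^\top Q\mathcal RQ\tilde x\le{}&p[\Phi(\zeta_1)-\Phi(v)]+q[\Phi(\zeta_2)-\Phi(v)]\\&+(p+q)[\Phi(v)-\Phi(\zeta_1)]+q[\Phi(\zeta_1)-\Phi(\zeta_2)]=0 .\end{aligned}$$
On a bounded complete solution with $\tilde x\equiv0$ we have $v\equiv0$, and hence $\zeta_1\equiv\zeta_2\equiv0$. By LaSalle's principle the origin is GAS.

*Necessity.* Let $h$ be the impulse response of $M(\infty)-M(s)$. If (8) fails, one of three cases occurs.

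- If $T_1,T_2$ are not real, then $h$ is a nonzero damped sinusoid.
- If $T_2\le T_1<\tau$, the leading coefficient of $-M$ at its dominant pole $-1/T_1$ has the sign of $1-\tau/T_1$. Thus $h(t)<0$ for large $t$.
- If $T_2>\tau$ and $p<0$, then $h(0^+)=p/T_1<0$.

In each case $h(t_0)<0$ for some $t_0>0$. Choose $T>t_0$ so large that $h_T(t):=\sum_{n\ge0}h(t+nT)$ is negative at $t_0$.

Let $\rho$ be a strictly positive trigonometric polynomial of period $T$ and degree $N-1\ge1$. Define
$$v(-t)=-(1-\cos\omega t)\rho(t),\qquad y^\circ=-Mv/K_I .$$
Then $y^\circ$ has zero mean, and $-Ky^\circ=v-\langle v\rangle$ is maximal only at $0$. Since $v(0)=0$,
$$K_Iy^\circ(0)=-\int_0^Th_T(t)(1-\cos\omega t)\rho(t)\,dt .$$
This is positive when $\rho$ is a Fejér kernel of high degree centred at $t_0$, plus a small positive constant.

As $\rho$ varies over all trigonometric polynomials of degree at most $N-1$, the function $v$ varies over all those of degree at most $N$ with $v(0)=v'(0)=0$. Since $N\ge2$, each $\operatorname{Re}\hat y^\circ_k$ with $1\le k\le N$ is a nonzero linear functional of $\rho$. A small perturbation of $\rho$ makes all of them nonzero, and Proposition 4(b) applies. ∎

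**Remark 8 (No phase lead).** We have
$$\operatorname{Im}K(j\omega)=\frac{-K_I+(K_D-K_I\tau^2)\omega^2}{\omega(1+\tau^2\omega^2)}.$$
The lower bound in (8) thus says exactly that the controller has no phase lead at any frequency. A filter satisfying (8) exists if and only if $K_P^2\ge9K_IK_D$. Furthermore, (8) implies
$$K_D/\tau\le K_P/3,$$
with equality when $\tau=T_0=K_P/(3K_I)$. In conventional PID practice, $K_D/\tau$ is of the order of $10K_P$.

## 6 Application: buck converter with an input filter

The circuits of Proposition 4 may have high order and operate near a saturation limit, and we have not shown that their cycles attract. For the ideal derivative of [1], a much simpler example exists, even with leakage. It has one branch and one tank, so it is a fourth-order buck converter with LC input and output filters.

**Proposition 9 (Attracting cycles for every derivative gain).** *Let $\tau=0$, $K_D>0$ and $K_L\ge0$. Fix $V_\star,I_\star,\delta>0$. If $K_L>0$, fix also any $u_\star\in(u_m,u_M)$. There are circuit parameters, and for $K_L=0$ an admissible $u_\star$, such that the closed loop has a nonconstant, orbitally exponentially stable periodic solution with*
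$$|I/I_\star-1|<\delta,\qquad|V/V_\star-1|<\delta .$$
*Near this solution, (3) determines $u$ uniquely. Consequently, a tuning with $\tau=0$ is universal for bilinear converters if and only if $K_D=0$.*

**Proof.** We use three positive parameters and take limits in the order $\varepsilon\to0$, then $\omega\to\infty$, then $\lambda\to0$. If $K_L=0$, set
$$u_\star=\frac{u_m+u_M}2-\frac{2\lambda\Delta}{9\pi}.$$

*Step 1: the circuit.* Write the variables (5) of the branch and the tank as $\lambda P\xi$ and $\lambda P\eta$. Let a prime denote $d/d(\omega t)$, and put $h_i=2\pi(ur_i-u_\star)/\Delta$. Choose the two triples $(\alpha,\beta,\Omega)$ so that
$$\begin{aligned}\xi'&=\mu_1\xi+\varepsilon\lambda h_1,&\qquad\mu_1&=j-\tfrac4{81}\varepsilon\lambda^3,\\ \eta'&=\mu_2\eta+\varepsilon h_2,&\mu_2&=2j+\varepsilon(-4+8j).\end{aligned}$$
With $Y=\operatorname{Re}(\xi+\eta)$ and $\Lambda=K_D\lambda P\omega$, we have
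$$r_1=1-\lambda\operatorname{Re}\eta,\qquad r_2=1+\lambda\operatorname{Re}\xi,\qquad v=z-K_P\lambda PY-\Lambda Y'.$$
The input enters $Y'$ with a factor $\varepsilon$. On a compact set and for small $\varepsilon$, the equation $u=w(v_\star+v)$ is therefore a contraction in $u$. Its unique solution is $C^1$ in the state and in $\varepsilon$.

Put $\xi=jAe^{j\theta}$ and $\eta=\lambda(a-jb)e^{2j\theta}$, and abbreviate $\Theta=\lambda h_1\cos\theta/A$. Then $\theta'=1-\varepsilon\Theta$ and
$$\begin{aligned}a'&=\varepsilon\big[-4a+(8+2\Theta)b+\lambda^{-1}h_2\cos2\theta\big],\\ b'&=\varepsilon\big[-4b-(8+2\Theta)a+\lambda^{-1}h_2\sin2\theta\big],\\ A'&=\varepsilon\lambda^3\big[-\tfrac4{81}A-\lambda^{-2}h_1\sin\theta\big].\end{aligned}\tag{11}$$

If $K_L>0$, we use $z$ as the fourth coordinate and set $c=0$ in the formulas below. It obeys
$$z'=\varrho\big[-K_I\lambda PY-K_IK_L\varphi(z)\big],\qquad\varrho=1/\omega.\tag{12}$$

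If $K_L=0$, observe that
$$Y=\big[\operatorname{Re}(\xi/\mu_1+\eta/\mu_2)\big]'+\varrho_1h_1+\varrho_2h_2,$$
where $\varrho_1=-\varepsilon\lambda\operatorname{Re}\mu_1^{-1}$ and $\varrho_2=-\varepsilon\operatorname{Re}\mu_2^{-1}$ are positive and $O(\varepsilon^2)$. In this case the fourth coordinate is
$$c=\frac1{\lambda\Lambda}\Big[z+\frac{K_I\lambda P}\omega\operatorname{Re}\Big(\frac\xi{\mu_1}+\frac\eta{\mu_2}\Big)\Big],$$
and it obeys
$$c'=\varrho\Big[-\frac{\varrho_1h_1+\varrho_2h_2}{\lambda(\varrho_1+\varrho_2)}\Big],\qquad\varrho=\frac{K_I(\varrho_1+\varrho_2)}{K_D\omega^2}.\tag{13}$$

Let $\chi$ denote the four coordinates, restricted to a small closed ball around $\chi^\circ=(-\frac19,-\frac19,1,0)$. Write the return map from $\theta=0$ to $\theta=2\pi$ as
$$\chi\mapsto\chi+2\pi DF(\chi),\qquad D=\operatorname{diag}(\varepsilon,\varepsilon,\varepsilon\lambda^3,\varrho).$$
We compute the iterated limit of $F$ in $C^1$.

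*Step 2: the limits in $\varepsilon$ and $\omega$.* Let $\varepsilon\to0$. By $C^1$ dependence of solutions on data and parameters, $F$ converges in $C^1$ to the $\theta$-averages of the brackets in (11)–(13). In these averages $a,b,A,c$ are frozen. For $K_L>0$, the variable $z$ varies by $O(1/\omega)$ in $C^1$ over one turn.

As $\omega\to\infty$, we have $\Lambda\to\infty$, and $m_\Lambda:=(v_\star+v)/\Lambda$ converges in $C^1$, as a function of $(\theta,\chi)$, to
$$m=\lambda c+A\cos\theta+2\lambda(a\sin2\theta-b\cos2\theta).$$
For small $\lambda$, this function has exactly two zeros per period, both simple. Let $S=\{\theta:m>0\}$. For every periodic $C^1$ function $g(\theta,\chi)$,
$$\int w(\Lambda m_\Lambda)\,g\,d\theta\ \to\ u_m\int g\,d\theta+\Delta\int_Sg\,d\theta\quad\text{in }C^1.\tag{14}$$
Only the derivative term $\int\Lambda w'(\Lambda m_\Lambda)\,g\,\partial_\chi m_\Lambda\,d\theta$ needs justification. Away from the zeros it tends to zero, because $sw'(s)\to0$. Near each zero, the substitution $s=\Lambda m_\Lambda$ shows that it tends to $\Delta g\,\partial_\chi m/|\partial_\theta m|$. This is the corresponding boundary term in the derivative of the right side of (14).

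Since $r_1$ has no first harmonic and $r_2$ has no second harmonic, (14) gives
$$\begin{aligned}\langle h_1\sin\theta\rangle&\to\int_S\big[1-\lambda^2(a\cos2\theta+b\sin2\theta)\big]\sin\theta\,d\theta,\\ \langle h_2e^{2j\theta}\rangle&\to\int_S(1-\lambda A\sin\theta)\,e^{2j\theta}d\theta,\\ \langle h_i\rangle&\to\frac{2\pi(u_m-u_\star)}\Delta+\int_Sr_i\,d\theta .\end{aligned}$$
Likewise, the limit of $\langle\Theta\rangle$ is $O(\lambda)$ in $C^1$.

*Step 3: the limit in $\lambda$.* Put $\sigma=2(c+2b)/A$. Solving $m=0$ gives $S=(-\frac\pi2-\alpha_-,\ \frac\pi2+\alpha_+)$, where
$$\alpha_\pm=\frac{\lambda(c+2b)}{A\pm4\lambda a}+O(\lambda^3)=\frac{\lambda\sigma}2\mp\frac{2\lambda^2a\sigma}A+O(\lambda^3).$$
Up to errors $O(\lambda^3)$, it follows that
$$|S|=\pi+\lambda\sigma,\qquad\int_S\sin\theta\,d\theta=-\frac{4\lambda^2a\sigma}A,\qquad\int_Se^{2j\theta}d\theta=-\lambda\sigma .$$
Also $\int_Se^{2j\theta}\sin\theta\,d\theta=\frac43j+O(\lambda)$. All these quantities are analytic in $(\lambda,\chi)$, so the estimates hold in $C^1$. The iterated limit of $F$ is therefore
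$$F^\circ=\Big(-4a+8b-\sigma,\quad-8a-4b-\tfrac43A,\quad-\tfrac4{81}A+\frac{4a\sigma}A+\tfrac43b,\quad F_4^\circ\Big).$$
Here $F_4^\circ=-K_IK_L\varphi(z)$ if $K_L>0$, and $F^\circ_4=-\sigma-\frac49$ if $K_L=0$.

At $\chi^\circ$ we have $\sigma=-\frac49$ and $F^\circ=0$. For $K_L=0$, the Jacobian there is
$$J=\begin{bmatrix}-4&4&-4/9&-2\\-8&-4&-4/3&0\\-16/9&-4/9&-4/9&-8/9\\0&-4&-4/9&-2\end{bmatrix}.$$
Its leading principal minors of orders 2, 3 and 4 are $48$, $-640/81$ and $1280/81$. The leading $2\times2$ block is thus Hurwitz, and the two successive Schur complements are $-40/243$ and $-2$.

For $K_L>0$, the Jacobian is block diagonal. It has the same leading $3\times3$ block, and its last entry is $-K_IK_L\varphi'(0)<0$.

*Step 4: existence and stability.* Choose a sequence of parameters along which $\lambda\to0$, $F\to F^\circ$ in $C^1$, and the rates in $D$ separate as follows:
$$1\gg\varrho\gg\varepsilon\gg\varepsilon\lambda^3\quad(K_L>0),\qquad1\gg\varepsilon\gg\varepsilon\lambda^3\gg\varrho\quad(K_L=0).$$
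The order of the limits permits this choice. Since $J$ is invertible, $F$ eventually has a zero tending to $\chi^\circ$, with Jacobian $J_n\to J$. This zero is a fixed point of the return map.

Order the three blocks by decreasing rates $d_1\gg d_2\gg d_3$. Let $S_i$ be the Schur complement of $J$ on block $i$ after eliminating the faster blocks. By Step 3, each $S_i$ is Hurwitz.

In $\det(d_is\,\mathbb I-DJ_n)$, divide block row $l$ by $\max(d_l,d_i)$. The resulting polynomial converges to a nonzero multiple of $s^k\det(s\,\mathbb I-S_i)$, where $k$ is the total size of the slower blocks. Hence the four eigenvalues of $DJ_n$ are $d_i(s+o(1))$, with $s$ an eigenvalue of $S_i$. The multipliers $1+2\pi d_i(s+o(1))$ of the return map eventually lie in the open unit disc, which proves orbital exponential stability.

On the orbit, $r_2-1=O(\lambda)$ and $r_1-1=O(\lambda^2)$. This gives the bounds on $I$ and $V$. The last assertion follows by combining the construction with Proposition 2. ∎

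**Remark 10 (Relation to the original claim).** For $K_L>0$, Proposition 9 covers the hyperbolic tangent of [1] at any admissible $u_\star$. That paper asks $w$ to be both bounded and strongly monotone, which is impossible on all of $\mathbb R$. Dropping boundedness does not save the claim: the cycle is hyperbolic, so it persists when a small multiple of $s-v_\star$ is added to $w(s)$.

**Remark 11 (Nature of the example).** The two filters are very lightly damped and close to a 1:2 resonance. The bridge variables $I$ and $V$ stay near their references, but the internal variables $V_b$ and $I_t$ have large amplitudes. Their equilibrium values do not enter (5). The sources can therefore be chosen so that all currents and voltages are positive along the cycle.

## 7 Conclusions

For single-input converters with an exact reference, the saturated PI-PBC is globally asymptotically stabilizing for all gains. With the ideal derivative of [1], this guarantee extends to no positive $K_D$ on the class of bilinear converters, whatever the leakage. Without leakage, it extends exactly to $K_P^2\ge4K_IK_D$ for linear converters with an ideal derivative, and exactly to the window (8) for bilinear converters with a filtered one.

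These limits concern guarantees over a whole class, and a particular converter may tolerate more derivative action. We do not decide the two specific applications of [1]. Other open cases are multiple inputs, leakage in Propositions 5 and 7, and a filtered derivative for linear converters.
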